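# On the coupling structures that guarantee controllability of hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ODE in strict-feedback form is controllable for all values of its coefficients. This paper determines the coupling structures of heterodirectional hyperbolic PDEs that have the same property. One boundary is fully actuated, and the in-domain coupling is a bounded, possibly nonlocal operator on $L^2$. The system is shown to be null controllable under every continuous spatial weighting of the coupling if and only if the coupling is triangular with respect to a growing family of intervals that is compatible with the unactuated boundary. Otherwise, suitable weights create an uncontrollable mode with any prescribed growth rate. Triangular systems are flat, even for globally Lipschitz nonlinear couplings. If the boundary matrix has full row rank, they are exactly controllable within the sum of all travel times, which is optimal for the class. Exactly controllable triangular systems with a single input are mapped globally into pure transport. Among their coupling structures, those of strict-feedback type are precisely the ones that also tolerate an integrator at the outflow.

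## I. Introduction

A linear ordinary differential equation (ODE) in strict-feedback form,

$$
\dot x_i=\sum_{j\le i}a_{ij}x_j+x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}=u, \tag{1}
$$

is controllable whatever the values $a_{ij}$ are. This is lost once a term $a_{ij}x_j$ with $i+2\le j\le n$ is admitted. Indeed, if $a_{ij}=-1$, $a_{kk}=-1$ for $i<k<j$, and all other coefficients vanish, then $x_i+\dots+x_{j-1}$ is constant. Controllability for all coefficients in a given pattern is known as strong structural controllability [13]. For ODEs, it is decided by a graph coloring process called zero forcing [9], [14].

For hyperbolic partial differential equations (PDEs), several couplings are known to be harmless regardless of their size. Backstepping handles Volterra integral terms in a transport equation [11] and pointwise couplings in heterodirectional systems [8], [17]. For pointwise couplings and non-crossing velocities, the minimal time of exact controllability is given in [7]. General integral terms behave differently. They are treated under smallness or other conditions on the kernel in [2], and they can destroy controllability [4].

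Recently, Gehring [6] proposed a strict-feedback form for heterodirectional systems, in which the state is ordered along the path of the input signal. She observes that the usual backstepping design does not rest on this order. Hence, at least two different triangular structures guarantee controllability. This raises a question that does not seem to have been posed: *which coupling structures make a hyperbolic system controllable for all coefficients, and what singles out the strict-feedback form among them?*

Both parts are answered here for bounded in-domain couplings. Theorem 1 gives a necessary and sufficient condition, for any number of components, any nonvanishing $C^1$ velocities and any boundary matrix. The two known structures turn out to belong to a continuum of maximal ones. For each of these, Theorem 2 provides a flat output that works for all globally Lipschitz couplings with that structure. Theorem 3 gives a linearizing transformation in the single-input case. Theorem 4 identifies the additional property that the order of [6] secures.

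The necessity proof is a continuous version of zero forcing, and its obstruction resembles the forts of graph theory (see [3]). The sufficiency proof exchanges the roles of space and time, as in the constructive method of [12] and in flatness-based designs [18]. Triangularity is understood in the sense of nest algebras [5].

*Structure:* Section II introduces coupling structures. Section III characterizes the controllable ones and derives their properties. Section IV adds an ODE at the outflow.

*Notation:* The state space $X=L^2((0,1);\mathbb R^n)$ is identified with $L^2(\Gamma)$, where $\Gamma=\{1,\dots,n\}\times(0,1)$. For $S\subset\Gamma$, $P_S$ denotes multiplication by the indicator function of $S$. The letter $M$ stands for constants that may change from line to line.

## II. Problem statement

The systems under consideration are

$$
\partial_t x(z,t)=\Lambda(z)\partial_z x(z,t)+f(x(\cdot,t))(z), \tag{2a}
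$$

$$
x^+(0,t)=Qx^-(0,t), \tag{2b}
$$

$$
x^-(1,t)=Rx^+(1,t)+u(t), \tag{2c}
$$

with $x=\operatorname{col}(x^-,x^+)$, $x^\pm(z,t)\in\mathbb R^{n_\pm}$, $n_\pm\ge1$ and $n=n_-+n_+$. The entries of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ belong to $C^1([0,1])$. They are positive for $i\le n_-$ and negative for $i>n_-$, and they may coincide or cross. The travel times are defined by

$$
\phi_i(z)=\int_0^z\frac{\mathrm d\zeta}{\lambda_i(\zeta)},\qquad \tau_i=|\phi_i(1)|,\qquad \tau=\sum_{i=1}^n\tau_i .
$$

**Assumption 1.** The coupling $f:X\to X$ is globally Lipschitz and $f(0)=0$.

Every initial state in $X$ and every $u\in L^2_{\rm loc}$ then yield a unique weak solution. It is continuous with values in $X$ and has traces $x(z,\cdot)\in L^2_{\rm loc}$ for all $z$. This is standard for $f=0$ (e.g., [1], [15]) and extends to Lipschitz $f$ by contraction. Since $u$ can be read off from (2c), any solution of (2a)–(2b) is called a *trajectory*.

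The system is *exactly controllable* in time $T$ if any two states are joined by a trajectory on $[0,T]$. It is *null controllable* in time $T$ if this holds whenever the final state is zero.

**Definition 1 (coupling structure).** A *coupling structure* is a linear space $\mathcal K$ of bounded linear operators on $X$. A *realization* of $\mathcal K$ is a system (2) with

$$
f(x)=aKbx,\qquad K\in\mathcal K,
$$

where the weights $a,b$ are continuous diagonal matrix functions on $[0,1]$. The structure is *controllable* if each realization is null controllable in some time.

For instance, $\mathcal K$ may consist of the multiples of one operator, or of all integral operators whose kernels vanish outside a given set. A set $S\subset\Gamma$ is said to *act on* $J\subset\Gamma$ if $P_JKP_S\ne0$ for some $K\in\mathcal K$. This property persists when $S$ or $J$ is enlarged.

The boundary condition (2b) enters through the rows $\ell_1,\dots,\ell_n$ of $L=\operatorname{col}(I,Q)\in\mathbb R^{n\times n_-}$. A *relation* is a vector $p\in\mathbb R^n$ with $\sum_i p_i\ell_i=0$. Thus, (2b) says that $p^Tx(0,t)=0$ for every relation $p$.

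## III. Characterization of controllable structures

### A. Sweeps and traps

A *box* is a set $U=\bigcup_i\{i\}\times(\alpha_i,\beta_i)$ with $0\le\alpha_i\le\beta_i\le1$. Component $i$ is *present* in $U$ if $\alpha_i<\beta_i$. It is *bound* if $p_i\neq0$ for some relation $p$ that vanishes on all absent components. The box is *admissible* if $\alpha_i=0$ for every bound component. In words, present components that are linked by the boundary condition have to reach that boundary.

**Definition 2 (sweep).** A *sweep* is a family of admissible boxes $U(r)$, $r\in[0,n]$, with nonincreasing $\alpha_i(r)$, nondecreasing $\beta_i(r)$ and

$$
\sum_i\big(\beta_i(r)-\alpha_i(r)\big)=r .
$$

Its *starting points* are $c_i=\alpha_i(0)=\beta_i(0)$. With $P_r=P_{U(r)}$, a map $f:X\to X$ is *triangular* for the sweep if $P_rf(x)=P_rf(P_rx)$ for all $r$ and $x$.

The endpoints $\alpha_i,\beta_i$ are automatically 1-Lipschitz, and $U(n)=\Gamma$. The two known structures correspond to the following sweeps.

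- All components grow simultaneously from $z=0$. This is admissible for every $Q$. Pointwise couplings and the Volterra operators of classical backstepping are triangular for it.
- First, the components of $x^+$ grow simultaneously from $z=1$ to $z=0$. Then those of $x^-$ grow simultaneously from $z=0$. This is admissible exactly if $\operatorname{rk}Q=n_+$. The pointwise and integral in-domain terms of [6, Def. 1] are triangular for it, even if their coefficient matrices are full.

**Definition 3 (trap).** A *trap* for $\mathcal K$ consists of a nonempty index set $N$, a relation $p$ that vanishes outside $N$ (possibly $p=0$), and nonempty open intervals $J_i$, $i\in N$, with closures in $(0,1)$. With $J=\bigcup_{i\in N}\{i\}\times J_i$, it is required that

- (T1) for each $i\in N$, the part of component $i$ to the right of $J_i$ acts on $J$;
- (T2) for each $i\in N$ with $p_i=0$, the part of component $i$ to the left of $J_i$ acts on $J$.

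**Theorem 1 (controllable structures).** *For any coupling structure $\mathcal K$, the following are equivalent.*

*(a) $\mathcal K$ is controllable.*

*(b) For every realization and every initial state, some input achieves $x(t)\to0$ as $t\to\infty$.*

*(c) $\mathcal K$ has no trap.*

*(d) There is a sweep for which all $K\in\mathcal K$ are triangular.*

*If $\operatorname{rk}Q=n_+$, they are also equivalent to:*

*(e) Every realization is exactly controllable in every time $T\ge\tau$.*

In particular, controllability of a structure does not depend on the velocities. The implications (e)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. Section III-B proves (b)$\Rightarrow$(c)$\Rightarrow$(d), and Section III-C derives (a) and (e) from (d).

**Example 1.** Let $n_-=2$, $n_+=1$ and $Q=[q_1,\ q_2]$, and let $\mathcal K$ be spanned by

$$
(Kx)(z)=\operatorname{col}\Big(x_1(1-z)+\int_0^1x_3\,\mathrm d\zeta,\ \ 0,\ \ \int_0^1x_2\,\mathrm d\zeta\Big).
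$$

This operator is triangular for neither of the two sweeps above. If $q_1=0$, component 1 is never bound. A suitable sweep then covers component 2 from $z=0$, next component 3 from $z=0$, and finally component 1 symmetrically from $z=\frac12$. If $q_1\ne0$, then $p=(q_1,q_2,-1)$ and $J_1=J_2=J_3=(\frac14,\frac13)$ form a trap. Hence, $\mathcal K$ is controllable if and only if $q_1=0$.

**Remark 1.** The maximal controllable structures correspond bijectively to the sweeps. By Theorem 1, it suffices to see that for different sweeps $U,U'$, some operator is triangular for $U$ but not for $U'$. If $U(r)\neq U'(r)$, both set differences have positive measure, since the two boxes have the same measure. Any rank-one operator from $L^2(U(r)\setminus U'(r))$ to $L^2(U'(r)\setminus U(r))$ has the required property.

### B. Necessity of a sweep

The first step turns a trap into a mode that no input can influence.

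**Lemma 1 (uncontrollable mode).** *If $\mathcal K$ has a trap, then for every $s\in\mathbb R$ there are a realization and $\psi\in X\setminus\{0\}$ such that*

$$
\langle\psi,x(t)\rangle=e^{st}\langle\psi,x(0)\rangle
$$

*along all trajectories.*

PROOF. Conditions (T1)–(T2) name finitely many disjoint intervals $S\subset\Gamma\setminus J$ that act on $J$. A real vector space is not a finite union of proper subspaces, so a single $K\in\mathcal K$ satisfies $P_JKP_S\neq0$ for all of them. By the same argument and density, there is a continuous $\gamma$ with compact support in $J$ such that $\eta=K^*\gamma$ is nonzero in $L^2(S)$ for each $S$.

Therefore, a continuous weight $b$, supported in these intervals, can be chosen to give each integral $\int_S e^{s\phi_i}b_i\eta_i\,\mathrm dz$ a prescribed value. If $p_i\ne0$, prescribe $-p_i$ to the right of $J_i$. If $i\in N$ and $p_i=0$, prescribe $1$ to the left and $-1$ to the right. Define

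$$
\chi_i(z)=p_i+\int_0^ze^{s\phi_i}b_i\eta_i\,\mathrm d\zeta,\qquad
\psi_i=\frac{e^{-s\phi_i}\chi_i}{\lambda_i}.
$$

Then $\chi(0)=p$ and $\chi(1)=0$, and $\chi_i$ is a nonzero constant on $J_i$. Put $a_i=\gamma_i/\psi_i$ on $J_i$ and $a_i=0$ elsewhere. This weight is continuous and $a\psi=\gamma$. Thus,

$$
\big((aKb)^*\psi\big)_i=b_i\eta_i=e^{-s\phi_i}\chi_i'=(\lambda_i\psi_i)'+s\psi_i .
$$

As $\psi\in H^1$, integration by parts in (2a) gives

$$
\frac{\mathrm d}{\mathrm dt}\langle\psi,x\rangle
=s\langle\psi,x\rangle-p^Tx(0,t)+\sum_ie^{-s\phi_i(1)}\chi_i(1)x_i(1,t). \tag{3}
$$

Both boundary terms vanish. $\square$

Taking $s>0$ proves (b)$\Rightarrow$(c). For the next implication, a sweep is built backwards by removing small cells from $\Gamma$.

**Lemma 2 (construction of a sweep).** *If $\mathcal K$ has no trap, then (d) holds.*

PROOF. Fix $\varepsilon=1/k$, $k\in\mathbb N$. The *core* $U^\circ$ of a box $U$ consists of the intervals $(\alpha_i+\varepsilon,\beta_i-\varepsilon)$, which may be empty. Starting from $U=\Gamma$, repeat the following moves for as long as possible:

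- for a present component, decrease $\beta_i$ by $\varepsilon$, provided the cell $\{i\}\times(\beta_i-\varepsilon,\beta_i)$ does not act on $U^\circ$;
- for a present component that is not bound, increase $\alpha_i$ by $\varepsilon$, provided the cell $\{i\}\times(\alpha_i,\alpha_i+\varepsilon)$ does not act on $U^\circ$.

Both the core and the set of bound components can only shrink. Hence, at every stage, $U$ is admissible and

$$
P_{U^\circ}K(I-P_U)=0\qquad\text{for all }K\in\mathcal K. \tag{4}
$$

Suppose that the process stops at $U\ne\emptyset$. Then the right cell of every present component acts on $U^\circ$, and so does the left cell of every present component that is not bound. In particular, $U^\circ\neq\emptyset$.

Among the relations that vanish on the absent components, a generic one, $p$, is nonzero exactly on the bound components. Let $N$ consist of the components that are bound or have a nonempty core interval. If the core interval is nonempty, take it as $J_i$. Otherwise, choose $\delta>0$ so small that $\{i\}\times(\delta,1)$ acts on $U^\circ$, and take $J_i=(\delta/2,\delta)$. Since $J\supset U^\circ$, these data form a trap, which is a contradiction.

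The process therefore ends at the empty box. Perform each move continuously and index the boxes by their measure. This yields a sweep $U_\varepsilon(r)$, and (4) holds for each of its members.

By the Arzelà–Ascoli theorem, the endpoints converge uniformly along a sequence $\varepsilon\to0$. Denote the limit boxes by $U(r)$. A component that is present in $U(r)$ is eventually present in $U_\varepsilon(r)$. The same is then true of bound components, so $U(r)$ is admissible. Finally, the projections onto $U_\varepsilon(r)$ and onto its core both converge strongly to $P_r$. Thus, (4) gives $P_rK(I-P_r)=0$. $\square$

### C. Flat parametrization

In (1), the state is recovered from $x_1$ one component at a time. Similarly, a triangular PDE can be solved outwards from the starting points of its sweep.

**Theorem 2 (flatness).** *Let $f$ satisfy Assumption 1 and be triangular for a sweep. There are a set $\mathcal I$ of $n_-$ indices and numbers $d^\pm\ge0$ with $d^-+d^+=\tau$, all independent of $f$, such that*

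$$
y(t)=\big(x_i(c_i,t)\big)_{i\in\mathcal I}
$$

*is a flat output in the following sense. Every $y\in L^2_{\rm loc}(\mathbb R;\mathbb R^{n_-})$ belongs to exactly one trajectory on $\mathbb R$. Moreover, there is a Lipschitz map $\Psi:L^2((-d^-,d^+);\mathbb R^{n_-})\to X$ with*

$$
x(t)=\Psi\big(y(t+\cdot)\big) \tag{5}
$$

*for every trajectory defined on $[t-d^-,t+d^+]$.*

*The system is null controllable in time $2\tau$. If $\operatorname{rk}Q=n_+$, it is exactly controllable in every time $T\ge\tau$.*

PROOF. *Step 1: the output.* Let $r_i=\max\{r:\alpha_i(r)=\beta_i(r)\}$. Order the components by increasing $r_i$, breaking ties arbitrarily. Put $i$ into $\mathcal I$ if $\ell_i$ is not a linear combination of earlier rows. Then $\mathcal I$ has $\operatorname{rk}L=n_-$ elements.

For $i\notin\mathcal I$, write $\ell_i=\sum_jm_{ij}\ell_j$ with earlier $j\in\mathcal I$. This is a relation among components that are present for all $r>r_i$. Admissibility and continuity give

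$$
c_i=0,\qquad \alpha_j(r_i)=0\quad\text{whenever }m_{ij}\ne0. \tag{6}
$$

Set $v_i=x_i(c_i,\cdot)$ and $g(\cdot,t)=f(x(t))$. By integration along characteristics, (2a) is equivalent to

$$
x_i(z,t)=v_i\big(t+\phi_i(z)-\phi_i(c_i)\big)
-\int_{c_i}^z\frac{g_i\big(\zeta,t+\phi_i(z)-\phi_i(\zeta)\big)}{\lambda_i(\zeta)}\,\mathrm d\zeta. \tag{7}
$$

The definition of $y$ and the boundary condition (2b) become

$$
v_i=y_i\quad(i\in\mathcal I),\qquad
v_i=\sum_jm_{ij}x_j(0,\cdot)\quad(i\notin\mathcal I). \tag{8}
$$

Here, $x_j(0,\cdot)$ is evaluated by (7). In this way, (7)–(8) express $x$ linearly in terms of $y$ and $g$.

*Step 2: the domain of dependence.* Let $h_i(z)=\inf\{r:(i,z)\in U(r)\}$. Then $U(r)=\{h<r\}$. As this set has measure $r$, the function $h$ maps Lebesgue measure on $\Gamma$ to Lebesgue measure on $(0,n)$. Define

$$
D^\pm(r)=\sum_i\ \max_{\alpha_i(r)\le z\le\beta_i(r)}\pm\big(\phi_i(z)-\phi_i(c_i)\big),\qquad d^\pm=D^\pm(n).
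$$

All summands are continuous and nondecreasing in $r$, and $d^-+d^+=\tau$. For fixed $t_0\le t_1$, put

$$
I(r)=\big[t_0-d^-+D^-(r),\ t_1+d^+-D^+(r)\big],
$$

$$
\mathcal D_r=\{(i,z,t):h_i(z)\le r,\ t\in I(h_i(z))\}.
$$

The intervals $I(r)$ shrink from $[t_0-d^-,t_1+d^+]$ to $[t_0,t_1]$. Up to null sets, each time slice of $\mathcal D_r$ is therefore a member of the sweep. By triangularity, $x|_{\mathcal D_r}$ determines $g|_{\mathcal D_r}$. Writing $\delta$ for the difference of two sets of data,

$$
\|\delta g\|_{L^2(\mathcal D_r)}\le M\|\delta x\|_{L^2(\mathcal D_r)}. \tag{9}
$$

Now let $r\ge r_i$, $z\in[\alpha_i(r),\beta_i(r)]$ and $t\in I(r)$. A point $\zeta$ strictly between $c_i$ and $z$ is an endpoint of the $i$-th interval at the level $\rho=h_i(\zeta)\le r$. Comparing the $i$-th summands of $D^\pm$ at $\rho$ and $r$ gives

$$
-\big(D^-(r)-D^-(\rho)\big)\le\phi_i(z)-\phi_i(\zeta)\le D^+(r)-D^+(\rho).
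$$

Hence, $t+\phi_i(z)-\phi_i(\zeta)\in I(\rho)$. The same holds for $\zeta=c_i$ and $\rho=r_i$. Thus, (7) uses $g$ only on $\mathcal D_r$ and $v_i$ only on $I(r_i)$.

If $i\notin\mathcal I$, (6) allows this observation to be applied once more, to the terms $x_j(0,\cdot)$ in (8) at the level $r_i$. In all cases, Minkowski's and the Cauchy–Schwarz inequalities show that the function defined by (7)–(8) satisfies

$$
\|x_i(z,\cdot)\|^2_{L^2(I(r))}\le M\big(\|y\|^2_{L^2(I(0))}+\|g\|^2_{L^2(\mathcal D_r)}\big). \tag{10}
$$

*Step 3: the fixed point.* For given $y$, define a map $\mathcal S$ on $L^2(\mathcal D_n)$ by inserting $g=f(x)$ into (7)–(8). Apply (10) to differences with $r=h_i(z)$, use (9), and integrate over $(i,z)$. The result is

$$
\|\delta(\mathcal Sx)\|^2_{L^2(\mathcal D_r)}
\le M\Big(\|\delta y\|^2_{L^2(I(0))}+\int_0^r\|\delta x\|^2_{L^2(\mathcal D_\rho)}\,\mathrm d\rho\Big).
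$$

For fixed $y$, the squared Lipschitz constant of $\mathcal S^k$ is thus at most $(Mn)^k/k!$. Consequently, $\mathcal S$ has a unique fixed point. By Gronwall's inequality, it is a Lipschitz function of $y$.

Any trajectory on $I(0)$ restricts to this fixed point. For $t_0=t_1=t$, formulas (7)–(8) then express $x(t)\in X$ boundedly in terms of $y|_{I(0)}$ and $g|_{\mathcal D_n}$, which proves (5). Conversely, let $y$ be given on $\mathbb R$. By uniqueness, the fixed points for $[t_0,t_1]=[-k,k]$, $k\in\mathbb N$, extend one another. Together they satisfy (7)–(8) for all times and so form a trajectory with output $y$.

*Step 4: controllability.* Starting from any state, apply $u=0$ on $[0,\tau]$ and extend the resulting $y$ by zero. By (5), the trajectory of the extended output agrees with the original one at $t=d^-$. It vanishes for $t\ge\tau+d^-$, because $\Psi(0)=0$. Concatenating the two trajectories proves null controllability.

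If $\operatorname{rk}Q=n_+$, let $Q^{\rm R}$ be a right inverse of $Q$. Then (2a) can be solved backwards in time under the conditions

$$
x^-(0,t)=Q^{\rm R}x^+(0,t),\qquad x^+(1,t)=0,
$$

which imply (2b). Every state thus lies on a trajectory on $\mathbb R$, so $\Psi$ is onto. For $T\ge\tau$, the intervals $(-d^-,d^+)$ and $(T-d^-,T+d^+)$ are disjoint. Choosing $y$ on them assigns $x(0)$ and $x(T)$ independently. $\square$

Weights commute with $P_r$, so (d) makes every realization triangular. This completes the proof of Theorem 1.

### D. Control time

For the pointwise couplings treated in [7], the minimal control time is at most the sum of two travel times. For the present class, all $n$ of them are needed.

**Lemma 3 (optimality of $\tau$).** *Let $\operatorname{rk}Q=n_+$. For every $T<\tau$, there is a bounded linear coupling that is triangular for a sweep and for which (2) is not null controllable in time $T$.*

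PROOF. Use the coordinate $\sigma=|\phi_i(z)|\in(0,\tau_i)$ on component $i$, together with the inner product in $\mathrm d\sigma$. All velocities become $\pm1$. Fix $\varepsilon<\min_i\tau_i/3$ and $\omega\in C_c^\infty(0,\varepsilon)$ with integral 1.

Whenever components $i$ and $i+1$ travel in the same direction, couple $x_i(\tau_i-\varepsilon+\sigma)$ and $x_{i+1}(\varepsilon+\sigma)$, $0<\sigma<\varepsilon$, by the matrix

$$
\frac\pi2\,\omega(\sigma)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

A pulse that enters on one of these segments leaves on the other, up to sign. In addition, couple the components of $x^-$ on $(0,\varepsilon)$ by $\omega(\sigma)W$. Here, $W$ is skew-symmetric and $e^We_1$ is parallel to $Q^Te_1\neq0$, with $e_1$ the first unit vector. The resulting operator is skew-adjoint. It is triangular for a sweep with $\alpha_i\equiv0$ that passes coupled points simultaneously.

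Start a smooth pulse $\psi$ in the segment $(\tau_{n_-}-\varepsilon,\tau_{n_-})$ of component $n_-$. It passes through the components $n_-,\dots,1$ and arrives at $\sigma=0$ in the form $\mu(t)Q^Te_1$. Continue it with $\psi^+(0,t)=\mu(t)e_1$, so that it passes through the components $n_-+1,\dots,n$.

Each transfer between two coupled segments shortens the total path by $2\varepsilon$. Hence, for $t\le\tau-2n\varepsilon$, the function $\psi$ solves (2a), vanishes at $z=1$, and satisfies $\psi^-(0,t)=Q^T\psi^+(0,t)$. For these times, every trajectory obeys

$$
\frac{\mathrm d}{\mathrm dt}\langle\psi,x\rangle=-\psi^-(0,t)^Tx^-(0,t)+\psi^+(0,t)^TQx^-(0,t)=0.
$$

If $2n\varepsilon\le\tau-T$, the initial state $\psi(\cdot,0)$ therefore cannot be steered to zero in time $T$. $\square$

### E. The single-input case

Let $n_-=n_+=1$ and $Q=q\ne0$. Set $w(\phi_1(z),t)=x^-(z,t)$ and $w(\phi_2(z),t)=x^+(z,t)/q$. This unfolds (2a)–(2b) into one equation

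$$
\partial_tw=\partial_\theta w+\tilde f(w),\qquad\theta\in\Theta=(-\tau_2,\tau_1), \tag{11}
$$

with the input at $\theta=\tau_1$. Admissible boxes become subintervals of $\Theta$. A sweep becomes a family $U(r)=(\theta_-(r),\theta_+(r))$ that grows continuously from a point $c$. In Theorem 2, one may take $y=w(c,\cdot)$, with $d^-=c+\tau_2$ and $d^+=\tau_1-c$.

The choice $c=-\tau_2$ gives the strict-feedback order, and $c=\tau_1$ gives its feedforward counterpart. Classical backstepping for $2\times2$ systems uses a sweep with $c=0$.

**Corollary 1 (single-input test).** *A coupling structure for (11) is controllable if and only if no interval $J\subset\Theta$ is acted on both by the part of $\Theta$ to its left and by the part to its right.*

PROOF. Suppose that (d) holds. The smallest member of the sweep that contains $J$ shares an endpoint with $J$. The part of $\Theta$ beyond that endpoint does not act on $J$.

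Conversely, suppose that there is a trap. Relations are multiples of $(q,-1)$, so either $N=\{1,2\}$ or $p=0$. In both cases, (T1)–(T2) show that the convex hull of the unfolded set $J$ is acted on from both sides. $\square$

For example, consider all couplings $\int_\Theta k(\theta,\sigma)w(\sigma)\,\mathrm d\sigma$ with $L^2$ kernels vanishing outside an open set $\Omega$. This structure is controllable exactly if $\Omega$ contains no two points $(\theta_1,\sigma_1)$, $(\theta_2,\sigma_2)$ with

$$
\sigma_1<\min(\theta_1,\theta_2)\le\max(\theta_1,\theta_2)<\sigma_2 .
$$

Each sweep also comes with its own backstepping transformation.

**Theorem 3 (triangular linearization).** *Let $\tilde f$ in (11) satisfy Assumption 1 and be triangular for a sweep. There is a bi-Lipschitz bijection $\mathcal T$ of $L^2(\Theta)$, with $\mathcal T(0)=0$ and triangular for the same sweep, such that $\bar w=\mathcal T(w)$ maps the trajectories of (11) onto those of*

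$$
\partial_t\bar w=\partial_\theta\bar w .
$$

*In particular, the condition $\bar w(\tau_1,t)=0$ defines a time-invariant closed loop whose trajectories vanish for $t\ge\tau$.*

PROOF. Consider two trajectories on $\mathbb R$, with difference $\delta w$ and difference $\delta g$ of the coupling terms. Fix $r$. For $0\le t\le\theta_+(r)-c$, let $V(t)$ be the largest member of the sweep within $U(r)$ whose right endpoint is $\theta_+(r)-t$. The formula

$$
\delta w(\theta,t)=\delta w(\theta+t,0)+\int_0^t\delta g(\theta+t-t',t')\,\mathrm dt' \tag{12}
$$

evaluates $\delta g(\cdot,t')$ only in $V(t')$ if $\theta\in V(t)$ or $\theta=c$. By triangularity,

$$
\|\delta w(t)\|_{L^2(V(t))}\le\|P_r\delta w(0)\|+M\int_0^t\|\delta w(t')\|_{L^2(V(t'))}\,\mathrm dt' .
$$

Gronwall's inequality and (12) at $\theta=c$ now bound $\delta y$ in $L^2(0,\theta_+(r)-c)$. The same argument with the left endpoints applies to negative times. Altogether,

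$$
\|\delta y\|_{L^2(\theta_-(r)-c,\ \theta_+(r)-c)}\le M\|P_r\delta w(0)\|. \tag{13}
$$

Define $\mathcal T(w_0)(\theta)=y(\theta-c)$, where $y$ is the output of any trajectory on $\mathbb R$ with $w(0)=w_0$. By (13), $\mathcal T$ is well defined, Lipschitz and triangular. By Theorem 2, it is onto and its inverse is $\Psi$, up to the shift by $c$. Time invariance gives $\mathcal T(w(t))(\theta)=y(t+\theta-c)$. As $y$ is arbitrary, these are exactly the solutions of the transport equation. $\square$

**Remark 2.** Prediction on domains of determinacy is used in [16] for semilinear $2\times2$ systems with pointwise couplings. In [10], transport equations with Volterra series nonlinearities, which correspond to $c=-\tau_2$, are linearized near the origin. Those nonlinearities need not satisfy Assumption 1, so that result is not contained in Theorem 3.

## IV. Controllable structures for PDE-ODE systems

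### A. Problem statement

Theorem 1 gives the strict-feedback order no special role. It acquires one when an ODE is driven by the outflow $x^+(1,t)$, which is where the transformation in [6, Sec. IV] places the ODE. Keep (2a) and (2c), and replace (2b) by

$$
\dot\xi(t)=F\xi(t)+Bx^+(1,t),\qquad x^+(0,t)=Qx^-(0,t)+C\xi(t). \tag{14}
$$

The state is now $(x,\xi)\in X\times\mathbb R^{n_0}$.

### B. Characterization of the strict-feedback order

**Theorem 4 (ODE at the outflow).** *Let $\operatorname{rk}Q=n_+$. For any coupling structure $\mathcal K$, the following are equivalent.*

*(a) For every realization, every controllable pair $(F,B)$ and every $C$, the PDE-ODE system is exactly controllable in every time $T>\tau$.*

*(b) For $F=0$, $B=I$ and $C=0$, every realization is null controllable in some time.*

*(c) All $K\in\mathcal K$ are triangular for one sweep with $c_i=1$ for all $i>n_-$.*

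PROOF. Clearly, (a) implies (b).

Assume (b), and run the process of Lemma 2 without ever moving $\beta_i$ for $i>n_-$. If it reaches the empty box for every $\varepsilon$, the limit sweep satisfies (c). Suppose instead that it stops at $U\ne\emptyset$.

Then $U^\circ\neq\emptyset$. Indeed, if the core were empty, no component of $x^-$ could be present, as its right cell could be removed. Since the rows of $Q$ are independent, no component would be bound, and a left cell could be removed.

The construction in Lemma 2 now gives the data of a trap, except that (T1) is available only for $i\le n_-$. For a bound component $i>n_-$ with empty core interval, $J_i$ may be chosen arbitrarily. Repeat the proof of Lemma 1 with $s=0$, but set $b_i=0$ to the right of $J_i$ for $i>n_-$. Still, $\psi\ne0$ and $\chi^-(1)=0$. By (3) and $\dot\xi=x^+(1,\cdot)$, the nonzero functional

$$
\langle\psi,x\rangle-\chi^+(1)^T\xi
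$$

is constant along all trajectories. This contradicts (b), and (c) follows.

Assume (c). By (6), every $i>n_-$ belongs to $\mathcal I$, so $x^+(1,\cdot)$ is part of $y$. Given $y$ and a corresponding solution $\xi$ of the ODE, the boundary condition in (14) only adds a known linear function of $\xi$ to the second formula in (8). Steps 2 and 3 of Theorem 2 therefore apply with the data $(y,\xi)$ in place of $y$. They give a trajectory whose state at time $t$ is determined by these data on $[t-d^-,t+d^+]$.

Every state lies on a trajectory on $\mathbb R$, obtained for negative times from $x^+(1,t)=0$ and $x^-(0,t)=Q^{\rm R}(x^+(0,t)-C\xi(t))$. Take one such trajectory through the initial state at time 0 and one through the final state at time $T$. Use the data $(y,\xi)$ of the first for $t\le d^+$ and those of the second for $t\ge T-d^-$. The interval in between has length $T-\tau>0$. As $(F,B)$ is controllable, $y$ can be chosen there to connect the two values of $\xi$. The resulting trajectory proves (a). $\square$

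With a single input, exactly one sweep satisfies (c), namely the one that grows from the outflow $\theta=-\tau_2$ of (11). It allows the equation for $x^+$ at $z$ to depend on $x^+$ over $[z,1]$. The equation for $x^-$ at $z$ may depend on $x^-$ over $[0,z]$ and on all of $x^+$. This is the in-domain order of [6, Def. 1], with the integral of $x^+$ in the equation for $x^-$ extended to the whole interval. By Theorem 4, no further enlargement is possible.

## V. Concluding remarks

For bounded in-domain couplings, controllability under all weights forces a triangular structure, and that structure in turn yields flatness. Unlike the chain (1), a hyperbolic system admits a continuum of such structures. In the single-input case, the order becomes unique once the PDE also has to steer an integrator at its outflow, which gives the proposal of [6] an intrinsic justification.

The form in [6] also contains boundary values as source terms and an integral in the boundary condition. These terms are not classified here. The design of a static feedback along an arbitrary sweep also remains open for systems with several inputs.

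## References

[1] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[2] F. Bribiesca-Argomedo and M. Krstic. Backstepping-forwarding control and observation for hyperbolic PDEs with Fredholm integrals. *IEEE Trans. Autom. Control*, 60, 2015.

[3] B. Brimkov, C. C. Fast, and I. V. Hicks. Computational approaches for zero forcing and related problems. *European J. Oper. Res.*, 273, 2019.

[4] J.-M. Coron, L. Hu, and G. Olive. Stabilization and controllability of first-order integro-differential hyperbolic equations. *J. Funct. Anal.*, 271, 2016.

[5] K. R. Davidson. *Nest Algebras*. Longman, 1988.

[6] N. Gehring. On the strict-feedback form of hyperbolic distributed-parameter systems. arXiv:2603.12779, 2026.

[7] L. Hu and G. Olive. Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls. *J. Math. Pures Appl.*, 148, 2021.

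[8] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic. Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems. *SIAM J. Control Optim.*, 57, 2019.

[9] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel. A unifying framework for strong structural controllability. *IEEE Trans. Autom. Control*, 66, 2021.

[10] M. Krstic. Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400, 2026.

[11] M. Krstic and A. Smyshlyaev. Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays. *Systems Control Lett.*, 57, 2008.

[12] T. Li. *Controllability and Observability for Quasilinear Hyperbolic Systems*. AIMS, 2010.

[13] H. Mayeda and T. Yamada. Strong structural controllability. *SIAM J. Control Optim.*, 17, 1979.

[14] N. Monshizadeh, S. Zhang, and M. K. Camlibel. Zero forcing sets and controllability of dynamical systems defined on graphs. *IEEE Trans. Autom. Control*, 59, 2014.

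[15] D. L. Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. *SIAM Rev.*, 20, 1978.

[16] T. Strecker and O. M. Aamo. Output feedback boundary control of 2×2 semilinear hyperbolic systems. *Automatica*, 83, 2017.

[17] R. Vazquez, M. Krstic, and J.-M. Coron. Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system. In *Proc. IEEE CDC-ECC*, 2011.

[18] F. Woittennek and J. Rudolph. Controller canonical forms and flatness based state feedback for 1D hyperbolic systems. *IFAC Proceedings Volumes*, 45, 2012.
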